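\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}
\title{Generalized Descent Methods with Provable Finite Length on Convex Functions Without a {\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalizing a gradient element-wise keeps the descent direction at a uniformly acute angle to the negative gradient. This angle condition is known to force bounded trajectories to converge when the cost satisfies a {\L}ojasiewicz-type inequality, which a convex function need not do. We prove that convexity alone suffices. If a continuously differentiable quasiconvex function on $\R^n$ has a minimizer, then every curve satisfying the angle condition has length at most a constant times its initial distance to the solution set. The constant depends only on the angle and on $n$. Similar bounds hold on nonsmooth convex functions for the abstract descent sequences of Absil, Mahony and Andrews and of Attouch, Bolte and Svaiter. It follows that the iterates converge for steepest descent in any norm, for cyclic block proximal gradient descent, and for variable metric methods whose bounded metrics vary arbitrarily. We also obtain finite length for momentum dynamics, and finite-time and fixed-time convergence of element-wise normalized flows at arbitrarily flat minima.
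\end{abstract}

\section{Introduction}
Let $f$ be a convex function on $\R^n$, and suppose that the problem
\begin{equation}\label{eq:prob}
f^*=\min_{x\in\R^n}f(x)
\end{equation}
has a nonempty solution set $X^*$. Many first-order methods for \eqref{eq:prob} do not follow the negative gradient. They rescale it coordinate by coordinate, precondition it, or use one block of it at a time. Convergence of the values to $f^*$ is usually routine when the sublevel sets are bounded. Whether the trajectory itself converges is a harder question.

An instructive case is the GenFlow scheme of Baranwal, Budhraja, Raj and Hota \cite{genflow},
\begin{equation}\label{eq:genflow}
\dot x_i=-\phi(\nabla_if(x)),\qquad
\phi(s)=\operatorname{sgn}(s)\big(|s|^\alpha+|s|^\beta\big),
\end{equation}
where $0<\alpha<1<\beta$. The idea behind its analysis is that each coordinate contributes a term of the right sign to $\frac{d}{dt}f(x)$, so that element-wise normalization costs only a factor depending on $n$. Together with the Polyak--{\L}ojasiewicz (PL) inequality, this gives convergence in a fixed time. The same idea shows that \eqref{eq:genflow} satisfies the \emph{angle condition}
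\begin{equation}\label{eq:angle}
\ip{\nabla f(x)}{\dot x}\le-c\,\|\nabla f(x)\|\,\|\dot x\|
\end{equation}
with $c=1/n$. This leads to a question that is not considered in \cite{genflow}. \emph{Does \eqref{eq:angle}, or its discrete analogue, force convergence on every convex function that has a minimizer?}

Three established techniques bear on this question. The first shows that the distance to each minimizer is almost nonincreasing. It handles the gradient flow \cite{bruck} and gradient descent \cite{burachik,kiwiel}. It extends to variable metrics under summability conditions on their variation \cite{combettes,salzo}. It depends on an inner product, and in other norms even the contraction property of convex gradient flows can fail \cite{ohta}.

The second technique uses the Kurdyka--{\L}ojasiewicz (KL) inequality, of which the PL inequality is a special case. It gives finite length for bounded trajectories under \eqref{eq:angle} and under very general discrete descent conditions \cite{ama,abs}. However, there are smooth convex functions on $\R^2$ that violate the KL inequality \cite{bdlm}. Bolte and Pauwels \cite{curiosities} further constructed smooth convex functions on which exact line search and exact block minimization fail to converge.

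The third technique is geometric. Bounded Euclidean steepest descent curves of quasiconvex functions have finite length \cite{manselli,dddl}, as do several of their discretizations \cite{bohm,gupta}. The reason is that these curves are \emph{self-contracted}: the distance to any later point is nonincreasing up to that point. Bounded self-contracted curves have finite length in every norm on $\R^n$ \cite{stepanov}, but \eqref{eq:angle} does not imply self-contraction. Daniilidis, Deville and Durand-Cartagena \cite{eels} studied a relaxed cone condition that does follow from \eqref{eq:angle}. They proved that it gives finite length for bounded planar curves, and that it does not in $\R^3$. To our knowledge, the question above has remained open in dimensions $n\ge3$.

\subsection{Statement of Contributions}
We answer the question affirmatively in every dimension.
\begin{enumerate}
\item {\bf A length bound for nested convex sets:} Suppose each step of a sequence is at most a constant times the distance from its starting point to the convex hull of the later points and a target $z$. We show that the total length is at most a constant times $\|x_0-z\|$ (Theorem~\ref{thm:chain}). Boundedness is part of the conclusion.

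\item {\bf Normalized flows without the PL inequality:} Every curve satisfying \eqref{eq:angle} has finite length (Theorem~\ref{thm:curve}). In particular, \eqref{eq:genflow} converges to a minimizer, and the sign gradient flow reaches one in finite time. A two-term flow does so in a fixed time under a growth condition imposed only far from $X^*$ (Theorem~\ref{thm:flows}).

\item {\bf Finite length with momentum:} We treat the momentum variant of GenFlow, and the heavy ball with a time-varying, possibly nonsymmetric friction matrix (Theorem~\ref{thm:momentum}).

\item {\bf Descent sequences without the KL inequality:} For convex functions with a minimizer, the finite-length theorems of \cite{ama,abs} hold without their analyticity, KL and cluster-point hypotheses (Theorem~\ref{thm:discrete}).
\end{enumerate}

Several ingredients are borrowed. The element-wise estimate and the superlinear term that gives fixed-time bounds come from \cite{genflow}. Averaging support functions over directions is the mean-width argument of \cite{manselli,dddl}. That argument needs the convex hull of the future to shrink across a solid cone of directions at every step, which can fail under \eqref{eq:angle}. The new step is to recover such a cone over \emph{groups} of steps, by induction on the approximate dimension of their normal vectors. Other inductions on dimension appear in \cite{stepanov} and in work on chasing nested convex bodies \cite{argue}.

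\subsection{Technical Preliminaries}
\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $d(x,A)$ for the distance from $x$ to a set $A$, and $\conv A$ for the convex hull. The sublevel set $\{y:f(y)\le\lambda\}$ is written $[f\le\lambda]$, and $f$ is \emph{quasiconvex} if all such sets are convex. The convex subdifferential is $\partial f$. We put $\Sgn(s)=\{s/|s|\}$ for $s\ne0$ and $\Sgn(0)=[-1,1]$. Solutions of differential equations and inclusions are locally absolutely continuous and satisfy them almost everywhere. Throughout, $X^*\ne\emptyset$ and $c\in(0,1]$.

\subsubsection{Background and Preliminary Results}
The first lemma converts a decrease in value into a distance.

\begin{lemma}\label{lem:sub}
If $f$ is convex and $w\in\partial f(x)$, then $\|w\|\,\|x-y\|\ge f(x)-\lambda$ for every $y\in[f\le\lambda]$.
\end{lemma}
\begin{proof}
We have $f(x)-\lambda\le f(x)-f(y)\le\ip{w}{x-y}$.
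\end{proof}

The second is the form of the element-wise estimate of \cite{genflow} that we need.

\begin{lemma}\label{lem:element}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Let $g\in\R^n\setminus\{0\}$ and $u_i\in\psi(|g_i|)\Sgn(g_i)$ for each $i$. Then $\|u\|_\infty=\psi(\|g\|_\infty)$ and
\[
\ip{g}{u}\ge\|g\|_\infty\|u\|_\infty\ge\tfrac1n\|g\|\,\|u\|.
\]
\end{lemma}
\begin{proof}
Every product $g_iu_i$ is nonnegative. An index that maximizes $|g_i|$ also maximizes $|u_i|$, and we keep only that term.
\end{proof}

\section{Finite Length in Nested Convex Sets}\label{sec:chain}
All our results reduce to one statement about finite sequences of points.

\begin{definition}[$c$-Chain]\label{def:chain}
Given $x_0,\dots,x_m,z\in\R^n$, put $K_k=\conv\{x_k,\dots,x_m,z\}$. These points form a \emph{$c$-chain} with target $z$ and weights $\ell_0,\dots,\ell_{m-1}>0$ if, for all $k<m$,
\begin{equation}\label{eq:chain}
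\|x_{k+1}-x_k\|\le\ell_k,\qquad d(x_k,K_{k+1})\ge c\,\ell_k .
\end{equation}
\end{definition}

\begin{remark}\label{rem:level}
Let $f$ be quasiconvex and $f(x_0)\ge\dots\ge f(x_m)\ge f(z)$. Then $K_{k+1}\subset[f\le f(x_{k+1})]$. It therefore suffices to check \eqref{eq:chain} with this sublevel set in place of $K_{k+1}$.
\end{remark}

Define decreasing positive constants by
\begin{equation}\label{eq:delta}
\delta_0=\frac c2,\qquad
\delta_j=\frac{\delta_{j-1}}{24\,j!}\Big(\frac{\delta_{j-1}^2}{32}\Big)^{j}\quad(j\ge1).
\end{equation}
Condition \eqref{eq:chain} says that a single step shrinks the hull in proportion to its weight. The main lemma says the same of any run of consecutive steps, with a constant that does not depend on their number.

\begin{lemma}\label{lem:progress}
For every $c$-chain in $\R^n$ and all $0\le a<b\le m$,
\[
\max_{a\le k<b}d(x_k,K_b)\ \ge\ \delta_n\sum_{k=a}^{b-1}\ell_k .
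\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The lemma bounds the length by the diameter. Applying it on successive dyadic scales replaces the diameter by the initial distance to the target.

\begin{theorem}[Length of a Chain]\label{thm:chain}
Every $c$-chain in $\R^n$ satisfies
\[
\sum_{k=0}^{m-1}\ell_k\le\Lambda(n,c)\,\|x_0-z\|,
\]
where $\Lambda(n,c)=2\,(4/c)^{(1+4/\delta_n)^n}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{remark}
In a Euclidean self-contracted sequence, all points after $x_k$ lie on the far side of the bisector of $x_k$ and $x_{k+1}$. After repetitions are deleted, it is a $\frac12$-chain with target $x_m$. Theorem~\ref{thm:chain} thus contains the finite-length result of \cite{dddl} for such sequences, although with a much larger constant.
\end{remark}

\section{Convergence of Generalized Gradient Flows}
We first answer the question of the introduction in continuous time.

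\begin{theorem}[Finite Length Under the Angle Condition]\label{thm:curve}
Let $f\in C^1(\R^n,\R)$ be quasiconvex and let $T\in(0,\infty]$. Let $x:[0,T)\to\R^n$ be locally absolutely continuous, with $\nabla f(x(t))\ne0$ for all $t$. If \eqref{eq:angle} holds almost everywhere, then
\[
\int_0^T\|\dot x\|\,dt\le\Lambda(n,c/2)\,d(x(0),X^*).
\]
In particular, $x(t)$ converges as $t\uparrow T$.
\end{theorem}
\begin{proof}
Fix $T'<T$ such that $x$ has positive length on $[0,T']$. By compactness there is $\rho>0$ such that
\[
\tfrac23\|\nabla f(p)\|\le\|\nabla f(y)\|\le\tfrac43\|\nabla f(p)\|
\]
whenever $p\in x([0,T'])$ and $\|y-p\|\le\rho$. Cut this part of the curve into arcs of lengths $\ell_k\in(0,\rho]$ with endpoints $x_0,\dots,x_m$. Put $G_k=\|\nabla f(x_k)\|$. Integrating \eqref{eq:angle} gives
\[
f(x_k)-f(x_{k+1})\ge\tfrac23c\,G_k\ell_k .
\]
If $\|y-x_k\|<c\ell_k/2$, then $f(x_k)-f(y)<\frac23cG_k\ell_k$, so $f(y)>f(x_{k+1})$. By Remark~\ref{rem:level}, the endpoints form a $(c/2)$-chain with any target $z\in X^*$. Apply Theorem~\ref{thm:chain} and let $T'\uparrow T$.
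\end{proof}

Now let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$, and consider
\begin{equation}\label{eq:flow}
\dot x_i\in-\psi(|\nabla_if(x)|)\,\Sgn(\nabla_if(x)),\quad i=1,\dots,n.
\end{equation}
The choice $\psi(s)=s^\alpha+s^\beta$ gives \eqref{eq:genflow}, and $\psi\equiv1$ gives the sign gradient flow \cite{cortes}. Solutions need not be unique. The next result applies to each of them until it meets $X^*$.

\begin{theorem}[Element-Wise Normalized Flows]\label{thm:flows}
Let $f\in C^1(\R^n,\R)$ be convex and put $\Lambda_n=\Lambda(n,\frac1{2n})$. Let $x$ solve \eqref{eq:flow} on $[0,T)$ with $x(t)\notin X^*$ for all $t<T$.
\begin{enumerate}
\item The length of $x$ is at most $\Lambda_nd(x(0),X^*)$. If $T=\infty$, then $x(t)$ converges to a minimizer.
\item If $\psi\ge1$, then $T\le\Lambda_nd(x(0),X^*)$.
\item Let $\psi(s)=1+s^\beta$ with $\beta>1$. Suppose there are $\mu,R>0$ such that $f(y)-f^*\ge\mu\,d(y,X^*)^2$ whenever $d(y,X^*)\ge R$. Then, for every initial condition,
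\[
T\le\frac{2\,n^{(1+\beta)/2}}{(\beta-1)\mu^\beta R^{\beta-1}}+\Lambda_nR .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:element} gives \eqref{eq:angle} with $c=1/n$, so Theorem~\ref{thm:curve} bounds the length. Suppose $T=\infty$ and the gradient at the limit is nonzero. Then $\|\dot x\|_\infty=\psi(\|\nabla f(x)\|_\infty)$ is eventually bounded away from zero, which contradicts finite length. This proves the first claim. The second follows because $\|\dot x\|\ge1$ when $\psi\ge1$.

For the third, put $W=f(x)-f^*$. As long as $d(x,X^*)\ge R$, we have $W\ge\mu R^2$, and Lemma~\ref{lem:sub} gives
\[
\|\nabla f(x)\|\ge W/d(x,X^*)\ge\sqrt{\mu W}.
\]
Lemma~\ref{lem:element} then yields
\[
\dot W\le-\|\nabla f(x)\|_\infty^{1+\beta}\le-(\mu W/n)^{(1+\beta)/2}.
\]
Hence the initial phase with $d(x,X^*)\ge R$ lasts at most
\[
\int_{\mu R^2}^\infty\Big(\frac{n}{\mu W}\Big)^{\frac{1+\beta}2}dW
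=\frac{2\,n^{(1+\beta)/2}}{(\beta-1)\mu^\beta R^{\beta-1}} .
\]
If it ends before $T$, apply the second claim from that time on.
\end{proof}

\begin{remark}
The last claim is a fixed-time bound in the sense of \cite{polyakov}. Unlike the PL inequality assumed in \cite{genflow}, its hypothesis allows $f$ to be arbitrarily flat near $X^*$. It does use convexity, which \cite{genflow} does not require.
\end{remark}

\subsection{Finite Length with Momentum}
The momentum variant of GenFlow \cite{genflow} is
\begin{equation}\label{eq:gfm}
\dot x=-v-\phi(\nabla f(x)),\qquad\dot v=\nabla f(x)-\phi(v),
\end{equation}
where $\phi$ from \eqref{eq:genflow} acts element-wise. We also consider the heavy ball
\begin{equation}\label{eq:hb}
\dot x=v,\qquad\dot v=-\Gamma(t)v-\nabla f(x).
\end{equation}
Here $\Gamma$ is a measurable matrix function with $\|\Gamma(t)\|\le\bar\gamma$ and $\ip{\Gamma(t)v}{v}\ge\gamma\|v\|^2$ for some $\gamma>0$. For constant scalar friction, convergence of \eqref{eq:hb} is due to Alvarez \cite{alvarez}.

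\begin{theorem}[Momentum Flows]\label{thm:momentum}
Let $f\in C^1(\R^n,\R)$ be convex. Every solution of \eqref{eq:gfm} on $[0,\infty)$ has finite length and converges to a point of $X^*\times\{0\}$. The same holds for \eqref{eq:hb} if $\nabla f$ is $L$-Lipschitz.
\end{theorem}
\begin{proof}
Put $\zeta=(x,v)$ and $V(\zeta)=f(x)+\frac12\|v\|^2$. The function $V$ is convex, and its set of minimizers is $X^*\times\{0\}$.

Consider \eqref{eq:gfm}. Since $|\phi(s)|\ge|s|$, we have $\|\dot\zeta\|\le2\|\phi(\nabla V)\|$. Lemma~\ref{lem:element} in $\R^{2n}$ gives
\[
\dot V=-\ip{\nabla V}{\phi(\nabla V)}\le-\tfrac1{4n}\|\nabla V\|\,\|\dot\zeta\|.
\]
If $\zeta$ reaches a minimizer, then $V$ stays minimal, so $\nabla V=0$ and $\dot\zeta=0$ from then on. Before that time Theorem~\ref{thm:curve} applies. Thus $\zeta$ has finite length and converges. At the limit $\nabla V=0$, since otherwise $V$ would tend to $-\infty$.

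Now consider \eqref{eq:hb}. Put $\zeta_k=\zeta(k)$ and $\omega_k=(\int_k^{k+1}\|v\|^2dt)^{1/2}$. Then
\begin{equation}\label{eq:hbdrop}
V(\zeta_k)-V(\zeta_{k+1})\ge\gamma\omega_k^2 .
\end{equation}
On $[k,k+1]$, the vector $\nabla f(x)$ varies by at most $L\omega_k$. The function $\chi(t)=6(t-k)(k+1-t)$ has integral one on this interval, and integration by parts gives
\[
\Big\|\int\chi\nabla f(x)\Big\|=\Big\|\int(\dot\chi v-\chi\Gamma v)\Big\|\le(6+2\bar\gamma)\omega_k .
\]
Hence $\|\nabla f(x)\|\le(6+2\bar\gamma+L)\omega_k$ throughout the interval, and $\int_k^{k+1}\|\dot v\|\le(6+3\bar\gamma+L)\omega_k$. Also $\|v\|\le\omega_k$ at some time in the interval. So there is a constant $A\ge\sqrt\gamma$, independent of $k$, such that
\[
\|\nabla V(\zeta_k)\|\le A\omega_k,\qquad\int_k^{k+1}\|\dot\zeta\|\,dt\le A\omega_k .
\]
If some $\omega_k$ vanishes, then $\zeta_k$ minimizes $V$, and all later $\omega_j$ vanish by \eqref{eq:hbdrop}. As long as $\omega_k>0$, Lemma~\ref{lem:sub} and \eqref{eq:hbdrop} give
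\[
d(\zeta_k,[V\le V(\zeta_{k+1})])\ge\gamma\omega_k/A .
\]
These points therefore form $(\gamma/A^2)$-chains with weights $A\omega_k$ and any minimizer as target. Theorem~\ref{thm:chain} gives $\sum_k\omega_k<\infty$. Hence the length is finite and $\nabla V(\zeta_k)\to0$.
\end{proof}

\section{Convergent Descent Sequences for Nonsmooth Problems}
In this section $f:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. For a sequence $(x_k)$ in its domain, write $\Delta_k=\|x_{k+1}-x_k\|$.

The descent condition of Absil, Mahony and Andrews \cite{ama}, stated with subgradients, asks for $w_k\in\partial f(x_k)$ such that
\begin{equation}\label{eq:ama}
\begin{gathered}
f(x_k)-f(x_{k+1})\ge c\,\|w_k\|\Delta_k,\\
w_k=0\ \Longrightarrow\ \Delta_k=0 .
\end{gathered}
\end{equation}
The conditions of Attouch, Bolte and Svaiter \cite{abs} ask for constants $\kappa_1,\kappa_2>0$ and $w_{k+1}\in\partial f(x_{k+1})$ such that
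\begin{equation}\label{eq:abs}
f(x_k)-f(x_{k+1})\ge\kappa_1\Delta_k^2,\qquad\|w_{k+1}\|\le\kappa_2\Delta_k .
\end{equation}

\begin{theorem}[Convergence of Descent Sequences]\label{thm:discrete}
Put $D=d(x_0,X^*)$.
\begin{enumerate}
\item If \eqref{eq:ama} holds for all $k\ge0$, then $\sum_k\Delta_k\le\Lambda(n,c)D$. In particular, $(x_k)$ converges.
\item If \eqref{eq:abs} holds for all $k\ge0$ and $c=\min\{1,\kappa_1/(4\kappa_2)\}$, then
\[
\sum_k\Delta_k\le2\Delta_0+\Lambda(n,c)(D+2\Delta_0).
\]
Moreover, $(x_k)$ converges to a minimizer, and $f(x_k)-f^*=o(1/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $z\in X^*$ with $\|x_0-z\|=D$. For the first claim, delete the steps with $\Delta_k=0$. By Lemma~\ref{lem:sub} and Remark~\ref{rem:level}, every initial segment is then a $c$-chain with weights $\Delta_k$ and target $z$. Apply Theorem~\ref{thm:chain}.

For the second claim, call $k\ge1$ a \emph{leader} if $\Delta_k>\Delta_{k-1}/2$. A leader satisfies $\Delta_k>0$ and $\|w_k\|\le2\kappa_2\Delta_k$. Lemma~\ref{lem:sub} therefore gives
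\[
d(x_k,[f\le f(x_{k+1})])\ge\frac{\kappa_1}{2\kappa_2}\Delta_k\ge c\cdot2\Delta_k .
\]
Fix $m$. Let $k_1<\dots<k_s$ be the leaders below $m$, and put $k_{s+1}=m$. Each step that is not a leader is at most half as long as the preceding one, so
\[
\sum_{k<k_1}\Delta_k\le2\Delta_0,\qquad\sum_{k_i\le k<k_{i+1}}\Delta_k\le2\Delta_{k_i}.
\]
Thus $x_{k_1},\dots,x_{k_{s+1}}$ is a $c$-chain with weights $2\Delta_{k_i}$ and target $z$. Since $\|x_{k_1}-z\|\le D+2\Delta_0$, Theorem~\ref{thm:chain} gives the length bound on letting $m\to\infty$.

The sequence is therefore convergent, and
\[
f(x_k)-f^*\le\ip{w_k}{x_k-z}\le\kappa_2\Delta_{k-1}\sup_j\|x_j-z\| .
\]
So the nonincreasing sequence $f(x_k)-f^*$ is summable, and hence is $o(1/k)$. By lower semicontinuity, the limit is a minimizer.
\end{proof}

\begin{remark}
Condition \eqref{eq:ama} permits arbitrarily short steps, so by itself it cannot force the limit to be optimal. For differentiable $f$, it holds for every line search that combines Armijo's sufficient decrease rule with directions at a uniformly acute angle to $-\nabla f$. The exact minimization schemes in \cite{curiosities} do not enforce sufficient decrease relative to the step length, so their failure to converge is consistent with Theorem~\ref{thm:discrete}.
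\end{remark}

\section{Examples}
We verify \eqref{eq:abs} for three families of algorithms. The verifications are standard, and the conclusions come from Theorem~\ref{thm:discrete}: in each case the iterates have finite length and converge to a minimizer. In the first two, $f=f_0+f_1$, where $f_0$ is convex with $L$-Lipschitz gradient and $f_1$ is proper, lower semicontinuous and convex.

\subsection{Arbitrarily Varying Metrics}
Let $x_{k+1}$ minimize
\[
f_1(y)+\ip{\nabla f_0(x_k)}{y}+\tfrac12\ip{M_k(y-x_k)}{y-x_k},
\]
where $M_k$ is symmetric with spectrum in $[\lambda,\bar\lambda]$ and $\lambda>L/2$. Optimality gives
\[
-\nabla f_0(x_k)-M_k(x_{k+1}-x_k)\in\partial f_1(x_{k+1}).
\]
Together with the descent lemma, this yields \eqref{eq:abs} with $\kappa_1=\lambda-L/2$ and $\kappa_2=\bar\lambda+L$. In contrast with \cite{combettes,salzo}, no relation between $M_k$ and $M_{k+1}$ is needed.

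\subsection{Cyclic Block Proximal Gradient Descent}
Suppose $f_1$ is separable over $N$ blocks of coordinates. One sweep takes a proximal gradient step of size $1/L$ in each block, in an order that may change between sweeps. Rates for the values of such methods are given in \cite{beck}. Let $x_k$ be the point after $k$ sweeps.

Adding the decreases over the blocks gives $\kappa_1=L/2$. If block $i$ is updated at the intermediate point $y^i$, then the vectors
\[
\nabla_if_0(x_{k+1})-\nabla_if_0(y^i)-L(x_{k+1}-x_k)_i
\]
are the blocks of an element of $\partial f(x_{k+1})$. Since $\|x_{k+1}-y^i\|\le\Delta_k$, we may take $\kappa_2=(1+\sqrt N)L$.

\subsection{Steepest Descent in Any Norm}
Let $|\cdot|$ be a norm with dual norm $|\cdot|_*$. Suppose that $f$ is convex and $|\nabla f(x)-\nabla f(y)|_*\le L|x-y|$. Let $x_{k+1}$ be any minimizer of $\ip{\nabla f(x_k)}{y}+\frac L2|y-x_k|^2$. The $\ell_\infty$, $\ell_1$ and spectral norms give scaled sign descent, greedy coordinate descent and spectral descent, respectively.

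Here $|x_{k+1}-x_k|=|\nabla f(x_k)|_*/L$. Consequently $f$ decreases by at least $\frac L2|x_{k+1}-x_k|^2$, and $|\nabla f(x_{k+1})|_*\le2L|x_{k+1}-x_k|$. Equivalence of norms gives \eqref{eq:abs}.

\subsection{Dependence on the Dimension}
Let $e_0,\dots,e_{n-1}$ be orthonormal, and put
\[
f(x)=\max\Big\{0,\ \max_i8^{-i}\ip{e_i}{x}\Big\},\qquad x_k=2^ke_k .
\]
Then $f(x_k)=4^{-k}$, $w_k=8^{-k}e_k\in\partial f(x_k)$ and $\Delta_k=\sqrt5\,2^k$. So \eqref{eq:ama} holds with $c=1/3$ for $k<n-1$, although $d(x_k,X^*)=2^k$ doubles at every step. The constant in Theorem~\ref{thm:chain} must therefore grow at least exponentially with $n$ when $c=1/3$. In $\ell^2$, the same formulas give an unbounded sequence satisfying \eqref{eq:ama}, so finite dimension is necessary.

\section{Conclusion and Future Work}
On a convex function with a minimizer, the angle condition and its two standard discrete counterparts force finite length in every finite dimension. No {\L}ojasiewicz-type inequality is needed, and neither is a fixed inner product.

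The constant $\Lambda(n,c)$ is far larger than the exponential lower bound above, and we do not claim that it is sharp. Its true growth remains to be determined. It would be particularly useful to know whether the sign gradient flow admits a constant polynomial in $n$.

\appendices
\section{Proof of Lemma~\ref{lem:progress}}\label{app:A}
\begin{proof}
Let $h_k(w)=\max_{y\in K_k}\ip wy$. These functions are convex, and $h_0\ge h_1\ge\dots\ge h_m$. For $k<m$, let $\nu_k$ be the unit vector pointing to $x_k$ from its nearest point in $K_{k+1}$. By \eqref{eq:chain},
\begin{equation}\label{eq:normal}
\ip{\nu_k}{x_k}-h_{k+1}(\nu_k)=d(x_k,K_{k+1})\ge c\,\ell_k .
\end{equation}

A \emph{window} is a set $I=[a,b)=\{a,\dots,b-1\}$ with $0\le a\le b\le m$. Define
\begin{gather*}
\ell(I)=\sum_{k\in I}\ell_k,\qquad B(I)=\conv\big(\{0\}\cup\{\nu_k:k\in I\}\big),\\
\pi(I)=\max_{w\in B(I)}\big(h_a(w)-h_b(w)\big).
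\end{gather*}
We use three simple facts. If $J\subset I$, then $\pi(J)\le\pi(I)$. By \eqref{eq:normal}, $\pi(\{k\})\ge c\ell_k$. Finally, if $\pi(I)>0$, then
\begin{equation}\label{eq:attain}
\pi(I)=\ip w{x_k}-h_b(w)\ \text{ for some }w\in B(I),\ k\in I,
\end{equation}
because $K_a$ is the convex hull of $K_b$ and the points $x_k$ with $k\in I$.

Call $I$ \emph{$j$-flat} if there is a $j$-dimensional linear subspace $E$ with $d(\nu_k,E)\le\delta_j$ for all $k\in I$. We prove by induction on $j=0,\dots,n$ that
\begin{equation}\label{eq:claim}
I\text{ is $j$-flat}\quad\Longrightarrow\quad\pi(I)\ge\delta_j\,\ell(I).
\end{equation}
This gives the lemma. Indeed, every window is $n$-flat, and the expression in \eqref{eq:attain} is at most $d(x_k,K_b)$ because $\|w\|\le1$.

Since $\delta_0<1$, only empty windows are $0$-flat, so \eqref{eq:claim} holds for $j=0$. Let $j\ge1$, assume \eqref{eq:claim} for $j-1$, and write $\delta=\delta_{j-1}$. Note that $\delta\le c/2$ and $\delta_j\le\delta/2$. Let $I=[a,b)$ be nonempty and $j$-flat with subspace $E$. Let $P$ be the orthogonal projection onto $E$. By convexity,
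\begin{equation}\label{eq:near}
\|w-Pw\|\le\delta_j\qquad\text{for all }w\in B(I).
\end{equation}

\emph{Step 1: Splitting into blocks.}
Starting at $a$, repeatedly cut off the shortest initial window that is not $(j-1)$-flat. This partitions $I$ into such windows, called \emph{blocks}, and a possibly empty $(j-1)$-flat remainder $J_*$.

If $\ell(J_*)\ge\ell(I)/2$, then $\pi(I)\ge\pi(J_*)\ge\delta\ell(I)/2\ge\delta_j\ell(I)$, and we are done. We may thus assume that
\begin{equation}\label{eq:half}
\sum_{J\text{ block}}\ell(J)\ge\tfrac12\ell(I).
\end{equation}
Each block $J$ consists of a possibly empty $(j-1)$-flat window $J'$ and one more index $k$. By the induction hypothesis,
\begin{equation}\label{eq:block}
\pi(J)\ge\max\{\delta\,\ell(J'),\,c\,\ell_k\}\ge\tfrac\delta2\,\ell(J).
\end{equation}

\emph{Step 2: Each block shrinks the hull in many directions.}
Let $J=[s,t)$ be a block. By \eqref{eq:attain} and \eqref{eq:block}, there are $w_J\in B(J)$ and $k_J\in J$ such that the concave function
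\[
u_J(w)=\ip w{x_{k_J}}-h_t(w)
\]
satisfies $u_J(w_J)\ge\delta\ell(J)/2$. For $k\in J$ we have $h_t(\nu_k)\le h_{k+1}(\nu_k)\le\ip{\nu_k}{x_k}$, and hence
\[
u_J(\nu_k)\ge\ip{\nu_k}{x_{k_J}-x_k}\ge-\ell(J).
\]
As $u_J(0)=0$, concavity gives $u_J\ge-\ell(J)$ on $B(J)$. Define
\[
A_J=\big(1-\tfrac\delta8\big)w_J+\tfrac\delta8B(J)\ \subset\ B(I).
\]
By concavity again, every $w\in A_J$ satisfies
\begin{equation}\label{eq:gain}
u_J(w)\ge\Big[\big(1-\tfrac\delta8\big)\tfrac\delta2-\tfrac\delta8\Big]\ell(J)\ge\tfrac\delta4\,\ell(J).
\end{equation}

We next bound the $j$-dimensional volume of $PA_J$ from below. Let $F\subset E$ be a linear subspace of dimension less than $j$. Since $J$ is not $(j-1)$-flat, some $k\in J$ has $d(\nu_k,F)>\delta$. By \eqref{eq:near}, $d(P\nu_k,F)>\delta/2$. We can therefore choose $j$ of the vectors $P\nu_k$ in turn, each at distance more than $\delta/2$ from the span of the earlier ones. Together with $0$, they span a simplex in $PB(J)$ of volume at least $(\delta/2)^j/j!$.

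The set $PB(I)$ lies in the unit ball of $E$, so its volume is at most $2^j$. By \eqref{eq:delta},
\begin{equation}\label{eq:fraction}
\frac{\vol(PA_J)}{\vol(PB(I))}\ge\frac1{j!}\Big(\frac{\delta^2}{32}\Big)^j=\frac{24\,\delta_j}{\delta}.
\end{equation}

\emph{Step 3: An almost monotone potential.}
For $v\in PB(I)$ and $a\le k\le b$, put
\[
\Phi_k(v)=\min_{w\in B(I),\ Pw=v}\big(h_k(w)-\ip{w-v}{x_k}\big).
\]
Let $k\le k'$. Take $w$ optimal for $\Phi_k(v)$ and use it as a competitor for $\Phi_{k'}(v)$. By \eqref{eq:near},
\begin{align}
\Phi_k(v)-\Phi_{k'}(v)&\ge h_k(w)-h_{k'}(w)-\ip{w-v}{x_k-x_{k'}}\nonumber\\
&\ge-\delta_j\,\ell([k,k')).\label{eq:mono}
\end{align}
Similarly, taking $w$ optimal for $\Phi_b(v)$ and using it for $\Phi_a(v)$ gives
\begin{equation}\label{eq:upper}
\Phi_a(v)-\Phi_b(v)\le\pi(I)+\delta_j\,\ell(I).
\end{equation}

Now let $J=[s,t)$ be a block, and let $v=Pw$ with $w\in A_J$. Since $x_k\in K_k$, we always have $\Phi_k(v)\ge\ip v{x_k}$. Using this for $k=k_J$, and using $w$ as a competitor for $\Phi_t(v)$, we get
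\begin{align*}
\Phi_{k_J}(v)-\Phi_t(v)&\ge\ip v{x_{k_J}}-h_t(w)+\ip{w-v}{x_t}\\
&=u_J(w)-\ip{w-v}{x_{k_J}-x_t}\\
&\ge\tfrac\delta4\,\ell(J)-\delta_j\,\ell([k_J,t)),
\end{align*}
by \eqref{eq:gain} and \eqref{eq:near}. Add \eqref{eq:mono} for the window $[s,k_J)$. For $v\notin PA_J$, use \eqref{eq:mono} on all of $J$ instead. In both cases,
\begin{equation}\label{eq:blockgain}
\Phi_s(v)-\Phi_t(v)\ge\Big(\tfrac\delta4\mathbf 1_{PA_J}(v)-\delta_j\Big)\ell(J).
\end{equation}

\emph{Step 4: Averaging.}
Sum \eqref{eq:blockgain} over the blocks, add \eqref{eq:mono} for $J_*$, and compare with \eqref{eq:upper}. For every $v\in PB(I)$,
\[
\pi(I)+2\delta_j\,\ell(I)\ge\frac\delta4\sum_{J\text{ block}}\ell(J)\,\mathbf 1_{PA_J}(v).
\]
Average over $v\in PB(I)$. By \eqref{eq:fraction} and \eqref{eq:half}, the average of the right side is at least
\[
\frac\delta4\cdot\frac{24\,\delta_j}\delta\cdot\frac{\ell(I)}2=3\delta_j\,\ell(I).
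\]
Hence $\pi(I)\ge\delta_j\ell(I)$, which completes the induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:chain}}\label{app:B}
\begin{proof}
Translate so that $z=0$, and put $r_k=\|x_0\|+\sum_{i<k}\ell_i$. Then $\|x_k\|\le r_k$. Since $0\in K_{k+1}$, condition \eqref{eq:chain} gives $c\ell_k\le\|x_k\|$. Therefore
\begin{equation}\label{eq:growth}
r_{k+1}\le(2/c)\,r_k .
\end{equation}
We may assume $m\ge1$, in which case $r_0\ge c\ell_0>0$.

Put $k_0=0$. Let $k_i$ be the first index with $r_{k_i}\ge2r_{k_{i-1}}$, for as long as one exists, say for $i=1,\dots,N$. Write $\rho_i=r_{k_i}$. By \eqref{eq:growth}, $\rho_i\le(4/c)\rho_{i-1}$, so
\begin{equation}\label{eq:total}
\sum_{k<m}\ell_k\le r_m<2\rho_N\le2\,(4/c)^N\|x_0\| .
\end{equation}

It remains to bound $N$. The window $[k_{i-1},k_i)$ has total weight $\rho_i-\rho_{i-1}\ge\rho_i/2$. By Lemma~\ref{lem:progress}, it contains an index $k$ such that $p_i=x_k$ satisfies
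\[
d(p_i,K_{k_i})\ge\delta_n\rho_i/2 .
\]
The point $q_i=p_i/\rho_i$ lies in the closed unit ball.

Let $i<i'$. The convex set $K_{k_i}$ contains both $0$ and $p_{i'}$. It therefore contains $(\rho_i/\rho_{i'})p_{i'}=\rho_iq_{i'}$. Hence
\[
\|q_i-q_{i'}\|\ge d(p_i,K_{k_i})/\rho_i\ge\delta_n/2 .
\]
The open balls of radius $\delta_n/4$ about $q_1,\dots,q_N$ are thus disjoint, and they lie in a ball of radius $1+\delta_n/4$. Comparing volumes gives $N\le(1+4/\delta_n)^n$. Substituting into \eqref{eq:total} proves the theorem.
\end{proof}

\end{document}
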